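# How many clusters does the K-means algorithm need to detect two elongated normal components? Bivariate homoscedastic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common remedy for the failure of the K-means algorithm on elongated data is to ask for many clusters and then merge them. This paper determines how many are needed. We study global minimizers of the population criterion for a two-component homoscedastic bivariate normal mixture whose means differ by $\Delta$ across the long axis. Let the standard deviation $\sigma_2$ along that axis tend to infinity, with the other parameters fixed. We prove that there is a sharp threshold $K\sim\kappa_*\sigma_2$. Below it the partition is exactly independent of the true labels, so no merging rule can help, and above it the partition is not. The constant $\kappa_*$ has a variational characterization. As the components become thin relative to $\Delta$, $\kappa_*\Delta$ tends to $\{6\pi(2^{2/3}-1)\}^{1/2}\approx3.33$ for equal mixing proportions, and is determined to within 5% for all other proportions. For thin components of equal weight we also find the limiting misclassification rate after optimal merging, as an explicit function of $K\Delta/\sigma_2$.

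*Keywords:* Clustering; K-means algorithm; Mixture model; Elongation; Mixing proportion; Misclassification rate

## 1. Introduction

The K-means algorithm (MacQueen, 1967) and the normal mixture model method can behave very differently on the same data. Qiu and Tamhane (2007) compared them in one dimension. Qiu (2010) treated the bivariate homoscedastic case and showed that elongating the components turns the K-means classification line and the Bayes line in opposite directions. His comparison was limited to two clusters.

A practitioner who suspects elongation need not stop at $K=2$. One can run the algorithm with a larger $K$ and merge the resulting cells (Fred and Jain, 2005; Qiao et al., 2026). This raises a question that the two-cluster comparison leaves open. How large must $K$ be, as a function of the elongation, before the cells carry any information about the components? Once they do, how fast does the misclassification rate fall?

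The closest earlier result that we know is Theorem 3 of Chakravarti et al. (2019). For equal weights and two centers constrained to be symmetric, it gives one condition under which the optimal split separates the components and another under which it cuts through both. For a single distribution, Flury (1990) examined when the optimal centers of a bivariate normal lie on a line. Tarpey et al. (1995) proved that the optimal centers of an elliptical distribution span a principal subspace, and Luschgy et al. (2010) gave lower bounds for its dimension for Gaussian processes. These results do not locate the threshold for a mixture as $K$ grows.

We answer the first question for components lying side by side, with any mixing proportion and any separation. The critical $K$ is asymptotically proportional to the elongation, and below it the information is exactly zero. We answer the second question for thin components of equal weight. There the components are resolved only in a central window, which widens with $K$. Asymptotically, the cells inside the window are pure and those outside are evenly mixed.

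Several tools come from earlier work. Charging a price per center and bounding the cost cell by cell is standard in optimal location (see Bourne and Cristoferi, 2021). Comparing the insertion and deletion of a center is a device of Graf et al. (2012). The notion of a ground state follows Aubry and Le Daeron (1983). The instability of a flat array of centers to transverse perturbations was studied for Kohonen maps by Ritter and Schulten (1988). We will see that such a perturbation calculation does not, in general, give the correct threshold.

Section 2 defines the model. Section 3 introduces the critical spacing of the centers and bounds it. Section 4 gives the threshold and the misclassification rate. Section 5 reports numerical values, and Section 6 discusses the limitations. The longest proof is in the Appendix.

## 2. Homoscedastic bivariate normal mixture model

As in Qiu (2010), we use the principal axes of the common covariance matrix as coordinates. Let $B\in\{0,1\}$ be the true label, with $P(B=1)=p\in(0,1/2]$ and $q=1-p$. The observation is $(X,Y)$, where

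$$X=\sigma_2N_2,\qquad Y=M+\sigma_1N_1,\qquad M=\Delta(B-p). \tag{2.1}$$

Here $\sigma_1,\sigma_2,\Delta>0$, and $N_1,N_2$ are standard normal variables independent of each other and of $B$. The elongation is $\varsigma=\sigma_2/\sigma_1$. The Bayes rule depends on $Y$ alone, so its error does not depend on $\sigma_2$.

We call the line $y=0$ the *axis*, and write $\nu$ for the law of $Y$. The standard normal density and distribution function are $\phi$ and $\Phi$. Put

$$v=\operatorname{Var}Y=\sigma_1^2+pq\Delta^2,\qquad \tau^2=\sigma_1^2+\Delta^2/4,\qquad \alpha=2^{2/3}-1 .$$

By Hoeffding's lemma, $Ee^{tY}\le e^{t^2\tau^2/2}$ for all $t$.

## 3. The K-means algorithm and the critical spacing

### 3.1. K-means followed by merging

For a set $\Gamma$ of centers $c_i=(a_i,\varepsilon_i)$, let $d_\Gamma(z)=\min_i|z-c_i|^2$, where $z=(x,y)$. A *K-means solution* is a global minimizer of $D=E\,d_\Gamma(X,Y)$ over sets of $K$ points. Solutions exist, their Voronoi cells have positive probability, and each center is the mean of its cell (Graf and Luschgy, 2000, Section 4).

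Let $J$ be the index of the center nearest to $(X,Y)$. The smallest misclassification rate attainable by merging cells is

$$r=\sum_j\min_{b=0,1}P(J=j,\ B=b).$$

We call a solution *blind* if $J$ and $B$ are independent. In that case $r=p$, the rate obtained by ignoring the data.

A solution is blind if and only if all its centers lie on the axis. If they do, then $J$ is a function of $X$. If they do not, then the heights $\varepsilon_i$ are not all equal, because their weighted mean is zero. The cells of the highest centers then form a set $\{y\ge f(x)\}$ with $f$ finite, and this set is strictly more probable when $B=1$.

We will use the following formula (Graf and Luschgy, 2000, Theorem 6.2). If $f\ge0$ and $\int(1+|x|^3)f<\infty$, then

$$\lim_{n\to\infty}n^2\min_{a_1,\dots,a_n}\int\min_i(x-a_i)^2f(x)\,dx=\frac1{12}\Big(\int f^{1/3}\Big)^3. \tag{3.1}$$

### 3.2. The critical spacing

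Let $U$ be uniform on $[0,\ell]$ and independent of $Y$. Let $J'$ be any random variable with values in $\{1,\dots,n\}$, defined jointly with $U$ and $Y$. Put

$$W=E\operatorname{Var}(U\mid J')+\frac n{6\ell}-\frac14,\qquad V=\operatorname{Var}E(Y\mid J').$$

The *critical spacing* $h_*$ is the least $h\ge0$ such that

$$V\le h^2W\quad\text{for all }\ell,\ n\text{ and }J'. \tag{3.2}$$

To interpret this, suppose that the data are uniform along the axis and that each center has price $h^3/6$. The best single row of centers then has spacing $h$. Relative to that row, a competing partition pays $h^2W$ per unit length along the axis and saves $V$ across it.

**Proposition 1.** *Define*

$$h_-^2=\frac{4pq\Delta^2}{p^{1/3}+q^{1/3}-1},\qquad h_+^2=\frac{4q^2\Delta^2}{p^{-2/3}-1}.$$

*Then*

(a) $2\sqrt v\le h_*\le2\sqrt3\,\tau$;

(b) $h_-\le h_*\le h_++2\sqrt3\,\sigma_1$;

(c) $h_+<1.05\,h_-$, *and* $h_-=h_+=\Delta/\sqrt\alpha$ *when* $p=1/2$.

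**Proof.** Let $b_i=\ell P(J'=i\mid Y)$ and $\varepsilon_i=E(Y\mid J'=i)$. A density bounded by one with total mass $b$ has second moment at least $b^3/12$ about any point. Hence

$$\ell W\ge\sum_iE\Big(\frac{b_i^3}{12}-\frac{b_i}4+\frac16\Big)\ge0,\qquad \ell V=\sum_iE\{b_i(2\varepsilon_iY-\varepsilon_i^2)\}. \tag{3.3}$$

(a) Maximization over $b\ge0$ gives

$$bt-h^2\Big(\frac{b^3}{12}-\frac b4+\frac16\Big)\le\frac{h^2}6\Big\{\Big(1+\frac{4t}{h^2}\Big)_+^{3/2}-1\Big\}\le\frac{h^2}6\big(e^{6t/h^2}-1\big).$$

For $t=2\varepsilon_iY-\varepsilon_i^2$ and $h^2=12\tau^2$, the right side has nonpositive expectation. This proves the upper bound.

For the lower bound, take $\ell=n$ and cut $[0,n]$ at the points $i+(-1)^iT$, $0<i<n$. Here $T$ is a function of $Y$ with $ET=0$ and $|T|<1/2$. As $n\to\infty$, we have $W\to ET^2$ and $V\to4(EYT)^2$. Taking $T$ proportional to centered truncations of $Y$ gives $h_*^2\ge4v$.

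(b) Write $h_*(M)$ and $h_*(N_1)$ for the constants obtained by replacing $Y$ with $M$ and $N_1$. Adding noise independent of $(U,M,J')$ leaves $V$ unchanged, and $\sqrt V$ obeys the triangle inequality. The proof of (a) also gives $h_*(N_1)\le2\sqrt3$. Thus

$$h_*(M)\le h_*\le h_*(M)+2\sqrt3\,\sigma_1 .$$

To bound $h_*(M)$ below, cut the two components separately into about $q^{1/3}\ell$ and $p^{1/3}\ell$ equal intervals. Then $V=pq\Delta^2$, and $W\to(p^{1/3}+q^{1/3}-1)/4$ as $\ell\to\infty$. So $h_*(M)\ge h_-$.

To bound it above, use (3.3) with $M$ in place of $Y$. Consider a cell with $Eb_i=m$ and $P(B=1\mid J'=i)=p+u$, where $-p\le u\le q$. It contributes $m\Delta^2u^2$ to $\ell V$. Also $Eb_i^3=m^3H(u)$, where

$$H(u)=\frac{(q-u)^3}{q^2}+\frac{(p+u)^3}{p^2}=1+\frac{3u^2}{pq}+u^3\Big(\frac1{p^2}-\frac1{q^2}\Big).$$

By the arithmetic–geometric mean inequality, the cell contributes at least $m(H^{1/3}-1)/4$ to the lower bound for $\ell W$. It therefore suffices to show that

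$$H(u)\ge(1+4\Delta^2u^2/h_+^2)^3 .$$

Subtract one from each side and divide by $u^2$. The left side becomes linear in $u$ and the right side convex, so only the endpoints need checking. At $u=q$ there is equality. At $u=-p$ the inequality reduces to $p-p^{4/3}\ge q-q^{4/3}$. After division by $pq$, this says $(1+p^{1/3}+p^{2/3})^{-1}\ge(1+q^{1/3}+q^{2/3})^{-1}$, which holds since $p\le q$.

(c) Put $s=p^{1/3}$. Since $q^{1/3}\le1-s^3/3$ and $s^2(1-s)\le4/27$,

$$\frac{h_+^2}{h_-^2}=\frac{q(s+q^{1/3}-1)}{s(1-s^2)}\le1+\frac{s^2(1-s)(2+s)}{3(1+s)}\le1+\frac8{81}<1.05^2 .$$

The case $p=1/2$ follows by substitution. ∎

## 4. Classification performance as a function of elongation

### 4.1. The threshold

**Proposition 2.** *In model (2.1), fix $p$, $\Delta$ and $\sigma_1$, and put $\kappa_*=\sqrt{6\pi}/h_*$. For every $\eta\in(0,1)$, the following hold for all sufficiently large $\sigma_2$.*

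(a) *If $K\le(1-\eta)\kappa_*\sigma_2$, then every K-means solution is blind.*

(b) *If $K\ge(1+\eta)\kappa_*\sigma_2$, then no K-means solution is blind.*

**Proof.** Part (a) is proved in the Appendix. If (b) fails, there are blind solutions along a sequence with $\sigma_2\to\infty$ and $K/\sigma_2\to\kappa\in(\kappa_*,\infty]$. Their cost is at least $v$. If $\kappa=\infty$, two rows of centers achieve a limiting cost below $v$, a contradiction.

Suppose that $\kappa<\infty$, and put $h=\sqrt{6\pi}/\kappa<h_*$. Write $\phi_0=\phi(0)$ and $S=\int\phi^{1/3}=\kappa h\phi_0^{1/3}$. By (3.1), the cost of the blind solutions tends to $v+S^3/(12\kappa^2)$.

Choose $(\ell,n,J')$ with $V>h^2W$, and fix a small $s>0$. Cover $|x|\le s\sigma_2/2$ with copies of this partition stretched to length $\ell h$, placing centers at the conditional means. Use the remaining centers in one row for the rest of the distribution. By (3.1), the limiting cost is at most

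$$\phi_0s\{h^2E\operatorname{Var}(U\mid J')-V\}+v+\frac{(S-\phi_0^{1/3}s)^3}{12\{\kappa-ns/(\ell h)\}^2}+o(s).$$

This equals $v+S^3/(12\kappa^2)+\phi_0s(h^2W-V)+o(s)$. For small $s$ it is less than the cost of the blind solutions, a contradiction. ∎

The critical number of clusters is thus asymptotic to $\kappa_*\sigma_1\varsigma$, which is linear in the elongation. For $p=1/2$ and any separation, Proposition 1 gives

$$\sqrt{\pi/2}\le\kappa_*\tau\le\sqrt{3\pi/2}.$$

As $\sigma_1/\Delta\to0$ with $p=1/2$, it gives

$$\kappa_*\Delta\to k_0=\sqrt{6\pi\alpha}\approx3.3275. \tag{4.1}$$

The zigzag perturbation used for Proposition 1(a) would suggest the constant $\sqrt{6\pi}\approx4.34$ instead. Two separate rows become cheaper than one row before that perturbation becomes profitable.

### 4.2. The misclassification rate

We now consider thin components of equal weight. The means may also differ along the long axis.

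**Proposition 3.** *Let $p=1/2$, and replace $X$ in (2.1) by $\sigma_2N_2+\delta(B-1/2)$. Consider any sequence of K-means solutions along which*

$$\sigma_1/\Delta\to0,\qquad\sigma_2/\Delta\to\infty,\qquad\delta/\sigma_2\to0,\qquad K\Delta/\sigma_2\to k\in(0,\infty).$$

*Put $\zeta=0$ if $k\le k_0$. Otherwise let $\zeta>0$ be the unique solution of*

$$k=k_0\,e^{\zeta^2/6}\big[1+\alpha\{2\Phi(\zeta/\sqrt3)-1\}\big]. \tag{4.2}$$

*Then $r\to\Phi(-\zeta)$. Moreover,*

$$|2P(B=1\mid J)-1|-\mathbf 1\{|X|<\zeta\sigma_2\}\to0\quad\text{in probability}. \tag{4.3}$$

**Proof.** Rescale so that $\Delta=1$, and write $L=\sigma_2$. Define $h(\xi)=h_0e^{\xi^2/6}$, where $h_0=\sqrt{6\pi}/k$ if $k\le k_0$, and $h_0=\alpha^{-1/2}e^{-\zeta^2/6}$ otherwise. Then $\lambda=\phi(\xi)h(\xi)^3/6$ does not depend on $\xi$, and

$$k=\int_{|\xi|>\zeta}\frac{d\xi}h+2^{2/3}\int_{|\xi|<\zeta}\frac{d\xi}h. \tag{4.4}$$

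For $0\le w\le1$, put

$$\psi_\xi(w)=\frac{1-w}4+\frac{h(\xi)^2}4(1+3w)^{1/3}.$$

This function is strictly concave in $w$, and $\psi_\xi(1)-\psi_\xi(0)=(\alpha h(\xi)^2-1)/4$. For $\xi\ne\pm\zeta$, its unique minimizer is therefore $w=\mathbf 1\{|\xi|<\zeta\}$. Denote the minimum by $\psi^*(\xi)$.

*Upper bound.* Use one row on the axis for $|X|>\zeta L$. For $|X|<\zeta L$, use two equal rows at heights $\pm1/2$. Allocate centers to the two regions as in (4.4).

For each $t>1$, the densities of $X/L$ given $B$ are at most $(1+o(1))\phi(\xi/t)$. Apply (3.1) to this bound and let $t\downarrow1$. The limiting cost is at most

$$\int_{|\xi|>\zeta}\phi\,\Big(\frac14+\frac{h^2}{12}\Big)+2^{2/3}\int_{|\xi|<\zeta}\phi\,\frac{h^2}{12}.$$

Adding $\lambda k$ and using (4.4), we obtain

$$\limsup(D+\lambda k)\le\int\phi\,\psi^*. \tag{4.5}$$

*Lower bound.* Since $D$ is bounded and $\sigma_1\to0$, replacing $Y$ by $M$ in $E\{(X-a_J)^2+(Y-\varepsilon_J)^2\}$ changes it by $o(1)$. Also, the event $\mathcal G=\{|X-a_J|\le\sqrt L\}$ has probability tending to one. Put

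$$\xi_j=a_j/L,\qquad P_j=P(J=j,\mathcal G),\qquad\theta_j=P(B=1\mid J=j,\mathcal G),\qquad w_j=(2\theta_j-1)^2,$$

with $w_j=0$ if $P_j=0$.

Fix $A>0$ and consider a cell with $|\xi_j|\le A$. On $|x-a_j|\le\sqrt L$, each weighted component density of $X$ is at most $(1+o(1))\phi(\xi_j)/(2L)$, uniformly in $j$. We also have $4\{\theta_j^3+(1-\theta_j)^3\}=1+3w_j$. The cost of the cell on $\mathcal G$, plus $\lambda/L$, is therefore at least

$$\frac{P_j(1-w_j)}4+(1-o(1))\frac{P_j^3(1+3w_j)L^2}{12\phi(\xi_j)^2}+\frac{\phi(\xi_j)h(\xi_j)^3}{6L}\ \ge\ (1-o(1))P_j\psi_{\xi_j}(w_j).$$

The last step is the arithmetic–geometric mean inequality.

Sum over these cells and compare with (4.5). Since $\xi_J-X/L\to0$ in probability,

$$\limsup E\big[\psi_{\xi_J}(w_J)-\psi^*(\xi_J);\ \mathcal G,\ |\xi_J|\le A\big]\le\int_{|\xi|>A}\phi\,\psi^*.$$

The expression inside the expectation is nonnegative, and the right side tends to zero as $A\to\infty$. By uniqueness of the minimizer, $w_J-\mathbf 1\{|X|<\zeta L\}\to0$ in probability.

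Dropping the conditioning on $\mathcal G$ changes $\theta_J$ by $o(1)$ in mean, which proves (4.3). Finally,

$$r=\tfrac12E\{1-|2P(B=1\mid J)-1|\}\to\tfrac12P(|N_2|>\zeta)=\Phi(-\zeta).\qquad∎$$

## 5. Numerical values

The tables evaluate the formulas above and involve no simulation.

**Table 1.** Bounds on $\kappa_*\Delta$ as $\sigma_1/\Delta\to0$, to two decimals.

| $p$ | 0.5 | 0.3 | 0.1 | 0.01 |
|---|---|---|---|---|
| Lower | 3.33 | 3.44 | 4.60 | 9.94 |
| Upper | 3.33 | 3.54 | 4.74 | 10.05 |

**Table 2.** Limiting misclassification rate in Proposition 3.

| $K\Delta/\sigma_2$ | $\le k_0$ | 4.23 | 5.76 | 7.24 | 12.15 |
|---|---|---|---|---|---|
| $r$ | 0.50 | 0.25 | 0.10 | 0.05 | 0.01 |

The Bayes error tends to zero throughout Table 2. For $\sigma_2=30\Delta$, the limiting formulas suggest that about 100 clusters are needed before anything is learned, and about 217 to reach a 5% error rate.

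## 6. Discussion

In model (2.1), merging can repair the K-means algorithm only after $K$ has passed a definite multiple of the elongation. Below that point the partition is the one obtained by discarding the informative variable, even when the Bayes error is negligible.

Our results concern global minimizers of the population criterion. They do not cover finite samples or the local minima at which an implementation may stop. Proposition 2 requires the mean difference to be perpendicular to the long axis, while Proposition 3 allows an offset that is small relative to $\sigma_2$. We have a closed form for $\kappa_*$ only in the limit of thin components with equal weights. Closing the gap in Table 1, and finding the analogue of (4.2) for unequal weights, remain open.

## Appendix. Proof of Proposition 2(a)

Suppose that the assertion fails. Then there is a sequence $L=\sigma_2\to\infty$ of solutions $\Gamma^L$, with $K\le(1-\eta)\kappa_*L$, each having a center off the axis. We pass to subsequences without comment. Constants do not depend on $L$.

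We first locate the center farthest from the axis. We then show that the centers near it converge to an equally spaced row, and derive a contradiction from the condition that it is the mean of its cell.

Use the measure $d\mu=\phi(x/L)\,dx\,\nu(dy)$, which has total mass $L$. Let $P_i$ be the mass of cell $i$, and let $R_i$ be the increase in $\int d_{\Gamma^L}\,d\mu$ when $c_i$ is deleted. Let $G$ be the supremum of the decrease obtained by inserting one center. Then

$$G\le R_i\le P_i|c_i-c_k|^2\qquad(k\ne i). \tag{A.1}$$

The first inequality holds because moving $c_i$ elsewhere cannot lower the cost. The second follows by assigning cell $i$ to $c_k$.

### A.1. The center farthest from the axis

Choose $j$ to maximize $|\varepsilon_j|$. After a reflection, we may assume that $\varepsilon=\varepsilon_j>0$. Let $m_0<m_1$ be the component means of $Y$, with weights $\pi_0,\pi_1$. Define

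$$g(z)=\min_{i\ne j}|z-c_i|^2-|z-c_j|^2,\qquad Q(m,t)=L\,P\{g(X,m+\sigma_1N_1)\ge t\}.$$

The function $g$ is concave, being a minimum of affine functions. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $Q$ is log-concave. Let $\rho_k$ be the left derivative of $-\log Q(m_k,t)$ at $t=0$.

**Lemma 1.** *We have $R_j\le24\tau^2P_j$ and*

$$1\le4\rho_0\big[\sigma_1^2+\Delta^2\min\{1/4,\ pq\,e^{4\varepsilon\rho_0\Delta}\}\big]. \tag{A.2}$$

**Proof.** Write $P^{(k)}=Q(m_k,0)$ and $R^{(k)}=\int_0^\infty Q(m_k,t)\,dt$. Their $\pi$-weighted averages are $P_j$ and $R_j$. Log-concavity gives $Q(m_k,t)\le P^{(k)}e^{-\rho_kt}$ for all $t$, and so $\rho_kR^{(k)}\le P^{(k)}$.

By the choice of $j$, every affine piece of $g$ has $y$-derivative in $[0,4\varepsilon]$. Thus, for $s\ge0$,

$$Q(m,0)\le Q(m+s,0)\le Q(m,-4\varepsilon s).$$

Let $\beta_k=\partial_m\log Q(m_k,0)$. It follows that $0\le\beta_k\le4\varepsilon\rho_k$. Log-concavity also gives $\beta_1\le\beta_0$ and $1\le P^{(1)}/P^{(0)}\le e^{\beta_0\Delta}$.

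The mean of $Y$ in cell $j$ under component $k$ is $m_k+\sigma_1^2\beta_k$. With $\omega_k=\pi_kP^{(k)}/P_j$, we therefore have

$$\varepsilon=\Delta(\omega_1-\pi_1)+\sigma_1^2(\omega_0\beta_0+\omega_1\beta_1).$$

The function $s\mapsto\pi_1e^s/(\pi_0+\pi_1e^s)$ has derivative at most $\min\{1/4,pqe^s\}$ for $s\ge0$. Hence

$$\omega_1-\pi_1\le\beta_0\Delta\min\{1/4,pqe^{\beta_0\Delta}\}.$$

Substituting this bound, using $\beta_0\le4\varepsilon\rho_0$ and dividing by $\varepsilon$ proves (A.2).

In particular, $\rho_0\ge1/(4\tau^2)$, so $R^{(0)}\le4\tau^2P^{(0)}$. The bound on the $y$-derivative of $g$ gives $R^{(1)}\le R^{(0)}+4\varepsilon\Delta P^{(1)}$. Together these yield

$$R_j\le(4\tau^2+4\varepsilon\Delta)P_j .$$

Suppose that $R_j>20\tau^2P_j$, since otherwise there is nothing left to prove. Then $R^{(1)}>20\tau^2P^{(1)}$, so $\rho_1<1/(20\tau^2)$. The mean of $Y$ in a fixed set increases with $m$, because the laws form an exponential family. Therefore

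$$\varepsilon\le m_1+\sigma_1^2\beta_1\le\Delta+\varepsilon/5 .$$

So $\varepsilon\le5\Delta/4$, and $R_j\le(4\tau^2+5\Delta^2)P_j\le24\tau^2P_j$. ∎

Inserting a center at $(a_i\pm u,\varepsilon_i)$ shows that the part of cell $i$ with $|x-a_i|\ge u$ has mass at most $2G/u^2$. Taking $u_i=2\sqrt{G/P_i}$, we obtain

$$P_i\le4u_i\max_{|x-a_i|\le u_i}\phi(x/L). \tag{A.3}$$

For the largest cell, this gives $G\ge(L/K)^3/\{64\phi(0)^2\}$. For cell $j$, (A.1) and Lemma 1 give $u_j^2\le96\tau^2$ and $G\le24\tau^2P_j$. Applying (A.3) to cell $j$, we find

$$(L/K)^3\le C\max_{|x-a_j|\le10\tau}\phi(x/L).$$

Consequently $G$ is bounded away from zero, and we may assume that

$$K/L\to\kappa\in(0,\kappa_*),\qquad a_j/L\to\xi_0\in\mathbb R .$$

### A.2. Local limits

Call a configuration *regular* over an interval, with constant $C$, if the following hold over that interval:

1. Every point of the axis is within distance $C$ of a center.
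2. Every center has $|\varepsilon_i|\le C$.
3. Distinct centers are at distance at least $1/C$.

For a point $c=(a,e)$, property 1 supplies centers within $C$ of $(a\pm2C,0)$. Using the one on the same side of $a$ as $x$ gives

$$\min_{c_i\ne c}|z-c_i|^2-|z-c|^2\le-2C|x-a|+9C^2+(|y|+C)^2-(y-e)^2. \tag{A.4}$$

**Lemma 2.** *For every $A$, the solutions $\Gamma^L$ are regular over $[-AL,AL]$ for large $L$, with a constant depending on $A$.*

**Proof.** By (3.1), $D$ is bounded. For a large constant $C_1$, the set where $|x|\le L$, $|y|\le C_1$ and $d_{\Gamma^L}\le C_1^2$ therefore has mass at least $L/2$. A disc of radius $C_1$ has bounded mass. Hence at least $cL$ centers, for some $c>0$, lie in $[-2L,2L]\times[-2C_1,2C_1]$.

By a packing argument, all but $cL/3$ of them have another center within a bounded distance. All but $cL/3$ of them have mass at most $3/c$. Applying (A.1) to a center with both properties shows that $G$ is bounded.

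If $(x,0)$, with $|x|\le(A+1)L$, is at distance $t\ge4$ from $\Gamma^L$, then inserting it gains at least a constant times $(t-1)^2-1$. This proves property 1.

Integrating the positive part of (A.4) gives

$$R_i\le\frac{\phi(0)}{2C}\,E\big\{9C^2+(|Y|+C)^2-(Y-\varepsilon_i)^2\big\}_+^2 .$$

The right side tends to zero as $|\varepsilon_i|\to\infty$. Since $R_i\ge G$ is bounded away from zero, property 2 follows. Inequality (A.4) also bounds $P_i$, so (A.1) gives property 3. ∎

Suppose that $t_L/L\to\xi$. By Lemma 2, the translates $\Gamma^L-(t_L,0)$ have a subsequence converging point by point to a configuration that is regular over $\mathbb R$. We call it a *local limit*. The translated measures have limit $\phi(\xi)\,dx\,d\nu$.

By (A.4), a cell whose center lies in a fixed bounded set is contained in a region $|x|\le C'(1+y^2)$. Likewise, inserting or deleting centers in a fixed bounded set changes $d_\Gamma$ only in such a region, and there by at most $C'(1+y^4)$. All moments of $\nu$ are finite. By dominated convergence, moments of cells and the costs of finite modifications therefore pass to local limits. In particular, each center of a local limit is the mean of its cell under $dx\,d\nu$.

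### A.3. Configurations on a uniform strip

In this subsection the measure is $dx\,d\nu$, and $h>h_*$. A *row* is an arithmetic progression on the axis with step $h$. Define the *excess* of a cell $C_i$ by

$$e_i=\int_{C_i}\big\{(x-a_i)^2-h^2/4\big\}\,dx\,d\nu+h^3/6 .$$

A horizontal slice of length $b$ contributes at least $(b-h)^2(b+2h)/12$ to the integral over $y$, once the constant $h^3/6$ is included. Thus $e_i\ge0$, with equality only if $C_i$ is the strip $|x-a_i|\le h/2$. It follows that *a regular configuration whose centers are cell means, and whose excesses all vanish, is a row.*

For a bounded interval $I$ of length at least $4C$, let $\Gamma_I$ consist of the centers with $a_i\in I$. Let $S(I)$ be the total excess of the Voronoi cells of $\Gamma_I$ within $I\times\mathbb R$. Put

$$F(I)=\int_{I\times\mathbb R}d_{\Gamma_I}+\frac{h^3}6\#\Gamma_I-|I|\Big(v+\frac{h^2}4\Big).$$

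Apply (3.2) to these cells, with $\ell=|I|/h$. We have $S(I)\ge|I|h^2W$ and $F(I)\ge S(I)-|I|V$. Hence

$$F(I)\ge(1-h_*^2/h^2)\,S(I). \tag{A.5}$$

The cost of forbidding assignments across the ends of $I$ is

$$T(I)=\int_{I\times\mathbb R}(d_{\Gamma_I}-d_\Gamma)+\int_{I^c\times\mathbb R}(d_{\Gamma\setminus\Gamma_I}-d_\Gamma).$$

By property 1, both integrands are at most

$$(|y|+3C)^2\,\mathbf 1\{\operatorname{dist}(x,\partial I)\le|y|+3C\}. \tag{A.6}$$

So $T(I)$ is bounded uniformly in $I$. The bound for the first integral needs regularity only over $I$.

Let $\Gamma$ be regular over $\mathbb R$, with centers equal to cell means. Call it a *ground state* if every finite modification $\Gamma'$, with a net addition of $n\in\mathbb Z$ centers, satisfies

$$\int(d_{\Gamma'}-d_\Gamma)+nh^3/6\ge0 .$$

**Lemma 3.** *For $h>h_*$, every ground state is a row.*

**Proof.** Divide $I$ into equal intervals of length $h'=h+O(1/|I|)$, and replace $\Gamma_I$ by their midpoints on the axis. The function $h'^2/12+h^3/(6h')$ has its minimum $h^2/4$ at $h'=h$. The ground state inequality therefore gives

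$$F(I)\le T(I)+O(1/|I|).$$

Let $I$ increase to $\mathbb R$ along any sequence. The individual excesses converge and are nonnegative, so (A.5) yields

$$(1-h_*^2/h^2)\sum_ie_i\le\liminf T(I). \tag{A.7}$$

In particular, $\sum_i e_i<\infty$. Every limit of translates of $\Gamma$ toward $+\infty$ or $-\infty$ then has zero excesses, and so is a row.

We can thus choose the endpoints of $I$ so that, seen from each endpoint, $\Gamma$ converges to the row $h(\mathbb Z+1/2)$. That row has no assignments across the origin. By (A.6) and dominated convergence, $T(I)\to0$. Now (A.7) shows that every excess vanishes. ∎

### A.4. Completion of the proof

Put $h(\xi)=(\sqrt{6\pi}/\kappa)e^{\xi^2/6}$ and $\lambda=\phi(\xi)h(\xi)^3/6$. Then $\lambda$ is constant, $\int d\xi/h=\kappa$, and $h(\xi)\ge h(0)>h_*$.

*Step 1: some local limit away from $a_j$ is a row.* Placing all centers on the axis and using (3.1) gives

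$$\limsup(D+\lambda K/L)\le\int\phi\,(v+h^2/4).$$

Divide the line into intervals $I$ of length $\sqrt L$, with midpoints $L\xi_I$. On each $I\subset[-AL,AL]$, apply (A.5) and (A.6) with spacing $h(\xi_I)$. Replacing $\phi(x/L)$ by $\phi(\xi_I)$ costs $O(1)$ per interval. Summing over the $O(\sqrt L)$ intervals gives

$$D+\frac{\lambda K}L\ge\int_{-A}^A\phi\,\Big(v+\frac{h^2}4\Big)+\frac{1-h_*^2/h(0)^2}L\sum_{I\subset[-AL,AL]}\phi(\xi_I)S(I)-o(1).$$

Since $A$ is arbitrary and $S(I)\ge0$, we conclude that $\sum_{I\subset[-L,L]}S(I)=o(L)$.

Let $s_L\to\infty$ sufficiently slowly. By averaging, there are points $t_L\in[-L/2,L/2]$ with two properties. They are at distance at least $s_L$ from $a_j$ and from all interval endpoints, and the centers with $|a_i-t_L|\le s_L$ have total excess tending to zero. Let $\xi_1=\lim t_L/L$. The local limit at $t_L$ has zero excesses, so it is a row with step $h(\xi_1)$.

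*Step 2: the local limit at $a_j$ is a ground state for $h=h(\xi_0)$.* In the row from Step 1, replace $N$ consecutive cells by $N-n$ equal cells. Under the measure $\phi(\xi_1)\,dx\,d\nu$, the cost increases by at most

$$\phi(\xi_1)\frac{\{Nh(\xi_1)\}^3}{12}\big\{(N-n)^{-2}-N^{-2}\big\}=n\lambda+O(1/N).$$

Suppose that a modification of the local limit at $a_j$, with a net addition of $n$ centers, violates the ground state inequality. Under $\phi(\xi_0)\,dx\,d\nu$, it changes the cost by strictly less than $-n\lambda$.

Make this modification in $\Gamma^L$, and then make the replacement above near $t_L$. The first change does not affect the local limit at $t_L$. The number of centers is still $K$, and for large $N$ and then large $L$ the total cost is smaller. This contradicts optimality.

*Step 3: the contradiction.* By Lemma 3, the local limit at $a_j$ is a row with step $h=h(\xi_0)$. Hence $\varepsilon\to0$, and the translated function $g$ converges to $h^2-2h|x|$. For $0<t<h^2$, dominated convergence gives

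$$Q(m_0,t)/Q(m_0,0)\to1-t/h^2 .$$

By log-concavity, $\limsup\rho_0\le-t^{-1}\log(1-t/h^2)$. Letting $t\downarrow0$ gives $\limsup\rho_0\le1/h^2$.

Passing to the limit in (A.2), we obtain $h^2\le4(\sigma_1^2+pq\Delta^2)=4v$. But $h>h_*\ge2\sqrt v$ by Proposition 1(a). This contradiction proves Proposition 2(a). ∎
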